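# TESTING HOMOGENEITY OF ERRORS REQUIRES ESTIMATING THE REGRESSION: THE CASE OF NORMAL CARRIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Víšek proposed to judge a regression model by a Hellinger distance between the densities of residuals in two halves of the sample. We ask whether a test which never commits itself to an estimate can detect more. For standard normal carriers and halves fixed in advance it cannot, up to logarithmic factors. Let $f$ and $g$ be any densities of bounded variation with a finite moment of order $1/2$. Suppose that some test, with $n$ observations per half and $p$ unknown coefficients, decides whether the error densities of the halves are $(f,f)$ or $(f,g)$. If $p$ exceeds a fixed logarithmic power, a polynomial-time algorithm which uses the test as a black box, and knows neither density, computes an estimate at which the difference is visible in the residuals. The number of observations grows only by logarithmic factors. As a consequence we find, for every such pair $f,g$ and every $p$, the number of observations needed for testing. Up to logarithmic factors it is $\inf_r\{p/\psi(r)+1/D(r)\}$, where $\psi$ is a Hellinger modulus of the errors and $D(r)$ is the squared Hellinger distance of the residual densities at an estimate with error $r$.

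**AMS Subject Classification:** 62J05, 62J20, 62G10, 68Q32.

**Key words and phrases:** Hellinger distance, regression diagnostics, two-sample problem, selection among estimates, reduction of estimation to testing.

## INTRODUCTION

Regression diagnostics almost always proceeds in two steps: the coefficients are estimated, and the residuals are inspected. Víšek [22] turned this routine into a rule for choosing among conflicting estimates. He divided the sample into two halves and compared the densities of their residuals by a weighted Hellinger distance. For a fixed dimension and a smooth error density he showed that any $\sqrt n$-consistent estimate may replace the true coefficients. He also observed that the distance is cheap to evaluate at a few given estimates, whereas optimizing it over all coefficients is hardly feasible.

Behind the proposal lies a basic question. **Is anything lost by looking only at the residuals of an estimate which we are able to compute?** With many carriers, or with irregular errors, the estimation error blurs the residuals, and the choice of the estimate matters. A test might conceivably avoid the blur by integrating over the coefficients, or by using statistics of high order. In many high-dimensional problems testing is indeed much easier than estimation.

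We show that here it is not, when the carriers are standard normal, the halves are fixed in advance, and the error densities have bounded variation and a moment of order $1/2$. Theorem 1 converts an arbitrary test into an estimator whose residuals show what the test has detected. The conversion takes polynomial time, so it applies to fast tests as well as to optimal ones. It requires the dimension to exceed a logarithmic power. Theorem 2 then gives, in every dimension, the sample size needed for each individual pair of densities. Both theorems hold up to logarithmic factors.

Portnoy [19] and Mammen [15] studied the empirical distribution of residuals in growing dimension. Efromovich [6] gave conditions under which residuals are as good as errors for density estimation. El Karoui and Purdom [7] treated high-dimensional residuals by deconvolution, and Shah and Bühlmann [21] built goodness-of-fit tests on residuals. The role of the Hellinger modulus in estimation goes back to Le Cam [12] and Birgé [3]; for recent work see Compton and Valiant [5]. We know of no earlier result which extracts an estimator from an arbitrary diagnostic, or which determines the difficulty of the diagnostic for each pair of densities.

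Several ideas of the proof come from other areas. Reductions of search to decision are classical in cryptography (Regev [20], Micciancio and Mol [16]). Lemma 1 is a hybrid argument combined with a forward–backward martingale decomposition in the manner of Lyons and Zheng [14]. Its thresholding step follows Bhatt et al. [2] and Pensia et al. [18], and its output is a witness in the sense of Kübler et al. [11] and Gerber et al. [8]. Lemma 4 is of the type introduced by Goldreich and Levin [9]; other continuous versions are due to Jain et al. [10] and Liu [13].

We begin with the notation.

## 1. MODEL AND DISTANCE OF RESIDUAL DENSITIES

Consider the model

$$Y_i=X_i^T\beta+e_i,\qquad i=1,\dots,2n,\tag{1.1}$$

where $\beta\in\mathbb R^p$ is unknown, $X_i\sim N(0,I_p)$, and all the carriers and errors are independent. Under the *hypothesis* all errors have density $f$. Under the *alternative* the first $n$ errors have density $f$ and the last $n$ have density $g$. An intercept is regarded as a part of the errors. A test $T$ is a $\{0,1\}$-valued function of the data and of a random seed. It *separates* $f$ from $g$ if both its error probabilities are at most $1/3$ for every $\beta$.

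Writing $\|f'\|$ for the total variation of $f$, we assume that for some $V\ge3$

$$\|f'\|+\|g'\|\le V,\qquad \int|u|^{1/2}\,(f(u)+g(u))\,du\le V.\tag{1.2}$$

Throughout, $\Lambda=nV$ and $L=\log\Lambda$. "Polynomial" means at most $\Lambda^{O(1)}$. The letters $c,C$ denote positive absolute constants.

Let $d^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2$. Let $N_r$ be the law $N(0,r^2)$, and put $f_r=f*N_r$, $g_r=g*N_r$. If $\|b-\beta\|=r$, the residuals $Y-X^Tb$ of new observations from the two halves have densities $f_r$ and $g_r$. Their squared Hellinger distance is

$$D(r)=d^2(f_r,g_r).$$

This function is non-increasing. Since $d^2$ is at most the total variation distance, (1.2) gives $\sup f\le V$ and

$$\|f_r-f_{r'}\|_1\le V|r-r'|,\qquad |\sqrt{D(r)}-\sqrt{D(r')}|\le2\sqrt{V|r-r'|},\qquad D(r)\le V/\sqrt r.\tag{1.3}$$

With $Z\sim N(0,1)$ put

$$\psi_f(r)=E\,d^2\big(f,f(\cdot-rZ)\big),\qquad\psi=\psi_f+\psi_g.$$

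By Plancherel's identity, $\psi_f(r)$ is the integral of $1-e^{-r^2t^2/2}$ against a probability density in $t$. Hence $\psi$ increases continuously from $0$ to $2$, and $\psi_f(ar)\le a^2\psi_f(r)$ for $a\ge1$.

If a separating test exists, then

$$D(0)\ge1/(18n)\qquad\text{and}\qquad p<2n.\tag{1.4}$$

The first inequality is the usual two-point bound. For the second, let $p\ge2n$ and $\beta\sim N(0,B^2I_p)$. The design has full row rank, so the two laws of the data merge in total variation as $B\to\infty$.

## 2. FROM A TEST TO AN ESTIMATE

**THEOREM 1.** *There are an absolute constant $C$ and a randomized algorithm with the following property. Let $f,g$ satisfy (1.2), let $p\ge L^C$, and let $T$ separate $f$ from $g$ with $n$ observations in each half. The algorithm receives $n$, $p$, $V$, access to $T$, and $\lceil nL^C\rceil$ observations in each half, generated under the alternative. After at most $\Lambda^C$ operations and calls of $T$ it returns an estimate $\hat\beta$ such that, for every $\beta$,*

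$$P\Big\{D(\|\hat\beta-\beta\|)\ge\frac1{nL^C}\Big\}\ge1-\frac1n.$$

**Remark 1.** The densities may jump, oscillate or vanish, and they may have Cauchy tails. The algorithm does not know them. So if one test separates many pairs satisfying (1.2), one estimator serves all these pairs. Operations are counted in real arithmetic, including the generation of uniform and normal variables, and the algorithm supplies the seed of $T$. ∎

The proof has three parts. From $T$ we construct a set which distinguishes single observations of the two halves. From this set we obtain directions correlated with the error of any insufficiently precise estimate. Finally, we select among many such directions and estimates by comparing independent copies.

The following facts can be found in [1], [17] and [4], respectively.

**ASSERTION 1.** (a) *If $\vartheta$ is uniform on the unit sphere of $\mathbb R^k$, then $P(\vartheta_1\ge z)\le e^{-kz^2/2}$ for $z\ge0$.*

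(b) *A polynomial $Y$ of degree at most $k$ in independent normal variables satisfies $EY^4\le9^k(EY^2)^2$.*

(c) *On an interval of length $2\ell$, a polynomial $P$ of degree at most $J$ satisfies $\sup|P'|\le J^2\ell^{-1}\sup|P|$.*

Until the end of this section the assumptions of Theorem 1 are in force. Its constant $C$ is chosen last. By (1.4) we may therefore suppose that $L$ is large. Put

$$\varepsilon=\Lambda^{-3},\quad\Omega=\Lambda^9,\quad R=\Lambda^{40},\quad U=\Lambda^{42},\quad J=\lceil80L\rceil,\quad\gamma=L^{-6},\quad\theta=\frac{c_1}{nL^3},$$

where $c_1$ is a small absolute constant.

A *pilot* is the exact fit $b_0$ through $p$ observations of the first half. Its error has a rotation-invariant law, and

$$P(\|b_0-\beta\|>R)\le\Lambda^{-10}.\tag{2.1}$$

Indeed, the norm of each row of the inverse design matrix is distributed as $1/|Z|$, and $P(|e_i|>z)\le V/\sqrt z$.

**LEMMA 1.** *Let $P_0$ and $P_1$ be the laws of one observation with error density $f$ and $g$, respectively. From $O(nL)$ observations of each law one can construct polynomially many sets, with membership decidable in polynomial time, such that with probability at least $0.95$ one of them satisfies*

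$$(P_1(S)-P_0(S))^2>4\theta\,(P_0(S)+P_1(S)).\tag{2.2}$$

*Proof.* Put $K=\lceil C_1L\rceil$ and $m=nK$. Provide each of the $2n$ arguments of $T$ with $K$ candidates. Those for the first $n$ arguments are drawn from $P_0$. The $j$-th of the remaining $m$ candidates has two versions, $Z_j^0\sim P_0$ and $Z_j^1\sim P_1$, and a switching time $t_j$ uniform on $[0,1]$. All these variables are independent. At time $t$ the candidate equals $Z_j^1$ if $t_j\le t$, and $Z_j^0$ otherwise.

Let $\bar T(t)$ be the mean of $T$ over its seed and over all choices of one candidate per argument. Let $T_j(z)$ be the value of $\bar T(t_j)$ with the $j$-th candidate replaced by $z$. Put

$$\Delta_j=P_1T_j-P_0T_j,\qquad\sigma_j^2=\operatorname{Var}_{P_0}T_j+\operatorname{Var}_{P_1}T_j.$$

At a fixed time the candidates are independent, and the last $m$ have law $P_t=(1-t)P_0+tP_1$. In the Hoeffding decomposition, averaging over candidates multiplies the squared norm of the part of order $k$ by $K^{-k}$. Since $kK^{-k}\le1/K$ and $\operatorname{Var}T\le1/4$,

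$$\operatorname{Var}\bar T(t)\le\frac1{4K},\qquad\sum_jE[\operatorname{Var}_{P_t}T_j\mid t_j=t]\le\frac1{4K}.$$

We have $\operatorname{Var}_{P_1}\le t^{-1}\operatorname{Var}_{P_t}$, and the range of $T_j$ is at most $1/K$. Hence

$$\sum_jE\operatorname{Var}_{P_1}T_j\le\frac1{4K}\int_0^1\min(n,1/t)\,dt=\frac{1+\log n}{4K}.$$

The same bound holds for $P_0$. Telescoping over the switching times gives

$$\bar T(1)-\bar T(0)-\sum_j\Delta_j=\sum_j\big(T_j(Z_j^1)-P_1T_j\big)-\sum_j\big(T_j(Z_j^0)-P_0T_j\big).$$

Given the times, the first sum on the right is a martingale in the order of the $t_j$, and the second is a martingale in the reverse order. Both have second moment $O(L/K)$. Also $E\bar T(1)-E\bar T(0)\ge1/3$.

For large $C_1$ we thus have $\sum\Delta_j\ge1/4$ and $\sum\sigma_j^2\le1$ with probability at least $0.99$. Then some $j$ satisfies $\Delta_j\ge1/(8m)+\sigma_j^2/8$. Consequently,

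$$\Delta_j\ge1/(8m),\qquad\sigma_j^2\le64m\Delta_j^2.$$

Replace every $T_j$ by its average $\hat T_j$ over $m^6$ random choices of candidates and seeds, drawn once and for all. With probability at least $1-1/m$, all the errors are at most $m^{-2}$ in $L^2(P_0+P_1)$. For the index just found, put $\mu=P_0T_j$. Then

$$(P_1-P_0)\hat T_j\ge\Delta_j/2,\qquad(P_0+P_1)(\hat T_j-\mu)^2\le\sigma^2:=Cm\Delta_j^2.$$

Our family consists of the upper and lower level sets of the functions $\hat T_j$, each of which takes at most $m^6+1$ values. Suppose that none of them satisfies (2.2). Integrating over the sets $\{\hat T_j>\mu+s\}$ and $\{\hat T_j<\mu-s\}$ and using Chebyshev's inequality, we obtain

$$\frac{\Delta_j}2\le4\sqrt\theta\int_0^1\min(\sqrt2,\sigma/s)\,ds\le C\sqrt{\theta m}\,\Delta_j\log m.$$

This is impossible for small $c_1$. ∎

We now make this construction equivariant. A *batch* consists of a pilot $b_0$, an independent uniformly distributed orthogonal matrix $Q$, and $O(nL)$ further observations from each half. Apply Lemma 1 to the observations $(QX_i,\,Y_i-X_i^Tb_0)$. They follow (1.1) with coefficients $\beta'=Q(\beta-b_0)$. For each resulting set $S'$ define

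$$S(x,y)=\mathbf 1\{(Qx,\,y-x^Tb_0)\in S'\}\,\mathbf 1\{|y-x^Tb_0|\le U\}.$$

Then

$$S(x,x^T\beta+u)=S^\circ(Qx,u),\tag{2.3}$$

where $S^\circ$ is determined by $\beta'$, the transformed observations and the auxiliary randomness of Lemma 1. These objects are jointly independent of $Q$, and their law does not depend on $\beta$.

Call the batch *good* if $\|\beta'\|\le R$ and some $S'$ satisfies (2.2). This has probability at least $0.9$. For the first such set define the *profile*

$$H(u)=E\,S^\circ(x,u),\qquad x\sim N(0,I_p).$$

We have $0\le H\le1$, $\int H\le2U$ and $\int|u|H\le4U^2$. The truncation at $U$ changes each probability in (2.2) by at most $\varepsilon$. Therefore

$$\Big(\int H(g-f)\Big)^2\ge\theta\int H(f+g),\qquad\int H(f+g)\ge\theta.\tag{2.4}$$

Let $\hat H(t)=\int H(u)e^{-itu}du$. Let $\omega$ be the largest $t\in[1/R,\Omega]$ with $|\hat H(t)|\ge\Lambda^{-13}$, and let $\omega=1/R$ if there is none.

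The next lemma says that a profile without high frequencies must be steep, relative to its own height, at every small scale at which the residual densities look alike.

**LEMMA 2.** *There is an absolute $c_0\in(0,1)$ with the following property. Suppose that the batch is good, $\Lambda^{-4}\le A\le1/(20J^2\omega)$ and $D(A)\le c_0\theta$. Put $M=H*N_A$ and $w=M+\varepsilon$. Then for some $u$*

$$|M'(u)|>\frac{w(u)}{20J^2A}.\tag{2.5}$$

*Proof.* Put $s=\Lambda^{-8}$ and

$$H_0(u)=\frac1{2\pi}\int_{-\omega}^\omega\hat H(t)e^{-s^2t^2/2}e^{itu}dt,\qquad q=H_0*N_A.$$

By the definition of $\omega$, $\|H_0-H*N_s\|_\infty\le\varepsilon/2$. Hence $\|q-M\|_\infty\le\varepsilon/2+s/A\le\varepsilon$, so $|q|\le w$. By (1.3), replacing $H$ by $H_0$ changes $\int Hf$ and $\int Hg$ by at most $\varepsilon$. Moreover, $|q^{(j)}|\le U\Omega\,\omega^j$ for all $j$.

Suppose that (2.5) fails everywhere. Fix $u$ and put $\ell=10J^2A$. On $[u-\ell,u+\ell]$ we have $|q|\le e^{1/2}w(u)$. The Taylor polynomial of $q$ at $u$ of degree $J-1$ has there an error at most $U\Omega2^{-J}\le\varepsilon$, so it is bounded by $3w(u)$. Use Assertion 1(c) for $j<J$ and the global bound for $j\ge J$. We obtain

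$$|q^{(j)}(u)|\le3w(u)(10A)^{-j},\qquad j\ge0.$$

Since $q$ has a bounded spectrum, the convolution can be inverted by power series:

$$H_0=\sum_{j\ge0}\frac{(-A^2/2)^j}{j!}q^{(2j)},\qquad\tilde H:=\sum_{j\ge0}\frac{(-A^2)^j}{j!}q^{(2j)},\qquad\tilde H*N_A=H_0.$$

It follows that $|\tilde H|\le4w$ and $|H_0-q|\le w/50$. The latter bound gives $w\le2H_0+4\varepsilon$. Also $w\le2$, and $w*N_A\le2w$ because $|(\log w)'|\le1/(20J^2A)$. By (2.4),

$$\int\tilde H^2(f_A+g_A)\le64\int w(f+g)\le C\int H(f+g).$$

The Schwarz inequality now yields

$$\Big(\int H_0(g-f)\Big)^2=\Big(\int\tilde H(g_A-f_A)\Big)^2\le4D(A)\int\tilde H^2(f_A+g_A)\le CD(A)\int H(f+g).$$

For small $c_0$ this contradicts (2.4). ∎

Let $r_0$ be the smallest $r$ with $D(r)\le c_0\theta$. By (1.3) and (1.4),

$$D(r_0)=c_0\theta,\qquad\Lambda^{-4}\le r_0\le\Lambda^3.\tag{2.6}$$

Let $\omega_0$ be a median of $\omega$ given that the batch is good. The algorithm uses neither $r_0$ nor $\omega_0$.

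For a point $b$ write $\delta=\beta-b$, $A=\|\delta\|$ and $\nu=\delta/A$. A *finder* takes a batch, a point $b$ independent of it and a number $a\in[\Lambda^{-10},R]$. In polynomial time it returns a list of unit vectors. It *works on an interval* if, whenever $A$ lies in that interval and $a/2<A\le a$, the list contains a vector $v$ with $|v^T\nu|\ge\gamma$ with probability at least $\gamma$.

**LEMMA 3.** *There is a finder which works on $[r_0,R_1]$, where $R_1=\min\{R,\,1/(20J^2\omega_0)\}$.*

*Proof.* For every function $S$ of the batch and every $u$ in a grid of mesh $a\varepsilon^2$ in $[-2U,2U]$, estimate

$$G=E_x\big[x\,S(x,x^Tb+u)\big]$$

by simulation to accuracy $\varepsilon^2$. List the normalized estimates.

With probability at least $0.45$ the batch is good and $\omega\le\omega_0$. Condition on the objects determining $S^\circ$, so that only $Q$ remains random. Lemma 2 provides a point satisfying (2.5). It lies in $[-2U,2U]$: we have $H\le\Lambda^{-20}$ outside $[-3U/2,3U/2]$, and so $|M'|\le\Lambda^{-10}/A$ outside $[-2U,2U]$. Since $|M'|\le A^{-1}$ and $|M''|\le A^{-2}$, some grid point satisfies

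$$|M'(u)|\ge w(u)/(40J^2A).$$

Fix it and put $\Phi=E_xS(x,x^Tb+u)$. By (2.3), with $W=-x^TQ\delta$,

$$\Phi=E_xS^\circ(x,u+W),\qquad-G^T\delta=E_x[W\,S^\circ(x,u+W)].$$

Here $Q\delta$ is uniform on the sphere of radius $A$.

Take two independent normal vectors $x,\tilde x$. Except with probability $\Lambda^{-20}$, their Gram matrix divided by $p$ is within $C\sqrt{L/p}$ of the identity. Two coordinates of a uniform unit vector, multiplied by $\sqrt p$, have a density proportional to $(1-|z|^2/p)^{(p-4)/2}$. So, given such $x,\tilde x$, the joint density of $W,\tilde W$ is that of $N(0,A^2I_2)$ times $1+O(L^2/\sqrt p)$ on a disc of radius $CA\sqrt L$. Both laws give mass at most $\Lambda^{-20}$ to the complement of the disc. The analogous statement holds for $W$ alone.

For $W\sim N_A$ we have $E[WH(u+W)]=A^2M'(u)$. Consequently,

$$E_Q\Phi^2\le2w(u)^2,$$

$$E_Q|G^T\delta|\ge A^2|M'(u)|-CA\big(L^{5/2}p^{-1/2}w(u)+\Lambda^{-10}\big)\ge\frac{cAw(u)}{L^2}.$$

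Truncating a normal variable at $C\sqrt L$ shows that $\|G\|\le C_2\sqrt L(\Phi+\varepsilon)$. Thus

$$\chi=\frac{|G^T\nu|}{C_2\sqrt L(\Phi+\varepsilon)}$$

lies in $[0,1]$, and the Schwarz inequality gives $E_Q\chi^2\ge cL^{-5}$. With probability at least $cL^{-5}$ we therefore have $\chi\ge cL^{-5/2}$. On this event $|G^T\nu|\ge cL^{-5/2}\|G\|$ and $|G^T\nu|\ge c\varepsilon L^{-2}$. The second bound shows that the simulation error is negligible. ∎

**LEMMA 4.** *There is a finder which works on $[r_1,R]$, where $r_1=C_3\sqrt L/\omega_0$ and $C_3\ge1$ is absolute.*

*Proof.* If $\omega_0=1/R$, the interval is empty. Otherwise, with probability at least $0.45$ the batch is good and $\omega\ge\omega_0$, so that $|\hat H(\omega)|\ge\Lambda^{-13}$. Since $|\hat H'|\le4U^2$, a fixed grid of polynomial size contains a point $t\ge\omega_0$ with $|\hat H(t)|\ge\Lambda^{-13}/2$. The finder tries all grid points and all functions $S$. For the right choice, the function

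$$\Psi(x)=\frac1{2U}\int S(x,x^Tb+u)e^{-itu}du$$

satisfies

$$|\Psi|\le1,\qquad|E\,\Psi(x)e^{it\delta^Tx}|=|\hat H(t)|/(2U)\ge\eta:=\Lambda^{-13}/(4U).$$

Bounded unbiased estimates of $\Psi(x)$ are obtained by sampling $u$.

Let $k_0=\lceil C\log(1/\eta)\rceil=O(L)$ with a large $C$. Choose $C_3$ so that $tA\ge2\sqrt{k_0}$. Put $\rho=2\sqrt{k_0}/(ta)\le1$ and $\lambda=\rho tA\in[\sqrt{k_0},2\sqrt{k_0}]$. Draw $z\sim N(0,I_p)$ and let

$$\Psi_z(x)=\Psi(\rho x+\sqrt{1-\rho^2}\,z).$$

With probability at least $\eta/2$ we have $|E_x\Psi_z(x)e^{i\lambda\nu^Tx}|\ge\eta/2$.

Let $h_j$ be the orthonormal Hermite polynomials. The squared moduli of the Hermite coefficients of $\xi\mapsto e^{i\lambda\xi}$ are the Poisson probabilities with mean $\lambda^2$. Their sum outside $[k_0/2,8k_0]$ is at most $2e^{-k_0/8}$. Hence, for some $k$ in this range, the real or the imaginary part $\Xi$ of $\Psi_z$ satisfies

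$$|E\,\Xi(x)h_k(\nu^Tx)|\ge\eta_1:=\eta/(20\sqrt{k_0}).$$

Our choice of $k_0$ ensures that $\eta_1^2\ge2^{1-k}$. The finder tries all such $k$ and both parts.

Let $P$ be the component of degree $k$ in the Hermite expansion of $\Xi$. We show that $\nabla P$ at a random point has a fair chance to be correlated with $\nu$. Write $x=\xi\nu+x_\perp$ and

$$P=\sum_{j=0}^kh_j(\xi)P_{k-j}(x_\perp),\qquad q_j=EP_{k-j}^2,$$

where $P_{k-j}$ is a combination of Hermite polynomials of total degree $k-j$. Then $\sum q_j\le1$ and $q_k\ge\eta_1^2$.

Fix $\xi\in[4\sqrt k,5\sqrt k]$; this interval has probability at least $e^{-13k}$. The ratios $\varrho_j=\sqrt j\,h_j(\xi)/h_{j-1}(\xi)$ satisfy $\varrho_1=\xi$ and $\varrho_{j+1}=\xi-j/\varrho_j$. By induction, $\xi/2\le\varrho_j\le\xi$ for $j\le k$. Thus $h_j^2\ge4h_{j-1}^2$, while $h_j'=jh_j/\varrho_j$.

Put $B=\sum h_j^2q_j\ge h_k^2\eta_1^2\ge\eta_1^2$. The terms with $j\le k/2$ contribute at most $2^{-k}h_k^2\le B/2$. For $Y=\nu^T\nabla P$, expectation over $x_\perp$ therefore gives

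$$EY^2=\sum_jh_j'^2q_j\ge\frac{kB}{200},\qquad E\|\nabla P\|^2=EY^2+\sum_j(k-j)h_j^2q_j\le2kB.$$

The variable $Y^2-\|\nabla P\|^2/800$ has mean at least $EY^2/2$ and is at most $Y^2$. By Assertion 1(b) and the Schwarz inequality, it exceeds $EY^2/4$ with probability at least $9^{-k}/16$. Altogether, with probability at least $e^{-17k}$ over $x$,

$$|Y|\ge\|\nabla P\|/29\qquad\text{and}\qquad|Y|\ge\eta_1/29.\tag{2.7}$$

It remains to compute $\nabla P(x)$. With $z'\sim N(0,I_p)$, the operator $O_s\Xi(x)=E\,\Xi(sx+\sqrt{1-s^2}z')$ multiplies the component of degree $j$ by $s^j$. Its gradient

$$\nabla O_s\Xi(x)=s(1-s^2)^{-1/2}E\big[z'\,\Xi(sx+\sqrt{1-s^2}z')\big]$$

can be simulated. Take the nodes $s_l=s_*l/(2k)$, $0\le l\le2k$, with $s_*\le1/2$. Let $\alpha_l$ be the coefficient of $s^k$ in the $l$-th Lagrange basis polynomial. Then

$$\sum_l\alpha_ls_l^j=\mathbf 1\{j=k\}\quad(j\le2k),\qquad|\alpha_l|\le(4e)^{2k}s_*^{-k}.$$

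Only degrees above $2k$ contribute to the error, so

$$E\Big\|\sum_l\alpha_l\nabla O_{s_l}\Xi-\nabla P\Big\|^2\le(Cs_*)^{2k}.$$

Choose a small absolute $s_*$ and use $p\,e^{O(k)}$ simulations. By Markov's inequality, we obtain $\nabla P(x)$ to accuracy $\eta_1/100$, except with probability $2e^{-18k}$. By (2.7), with probability at least $e^{-18k}$ the normalized result $v$ has $|v^T\nu|\ge1/50$. Polynomially many repetitions with new $z$ and $x$ raise the probability of success to $1/2$. ∎

All our procedures respect rotations in the following sense. Keep the errors fixed, multiply all carriers and auxiliary random vectors by an orthogonal matrix $\Theta$, and replace each $Q$ by $Q\Theta^T$. The law of the input does not change, and every computed direction and every estimation error is multiplied by $\Theta$. Ties are broken by position in a list, and a zero vector is normalized to a random direction. We call such procedures *equivariant*. In particular, for a given $b$, the law of a finder's list is invariant under the rotations fixing $\nu$.

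**LEMMA 5.** *Let an equivariant finder work on $[r,R']$, where $r\ge\Lambda^{-9}$ and $R'\le R$. Let an equivariant initial estimator have error at most $R'$ except with probability $\alpha$. From $L^{O(1)}$ batches and independent copies of the initial estimator one can compute in polynomial time, without knowing $r$ or $R'$, an equivariant estimate with error at most $L^{-3}\min(r,R')$, except with probability $L^{O(1)}(\alpha+\Lambda^{-10})$.*

*Proof.* Put $\kappa=L^{-20}$. Suppose that $v,v'$ are independent and lie in a subspace of dimension at least $p-1$, and that the law of $v$ is invariant under the rotations of this subspace. By Assertion 1(a),

$$|v^Tv'|\le\kappa\|v\|\,\|v'\|\tag{2.8}$$

except with probability $e^{-L^2}$. So we may use (2.8) for polynomially many pairs at once.

*Selecting a direction.* Let $r\le A\le R'$ and $a/2<A\le a$. Merge $O(L/\gamma)$ independent lists and close the result under change of sign. Except with probability $\Lambda^{-10}$, the merged list contains a vector with $v^T\nu\ge\gamma$. Prepare $k+2$ independent merged lists, where $k=\lceil800/\gamma^2\rceil$. Applying (2.8) in the complement of $\nu$, we get for members of different lists

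$$|v^Tv'-(v^T\nu)(v'^T\nu)|\le\kappa.$$

From the first two lists take the pair with the largest inner product, and call its first member $v_0$. Then $|v_0^T\nu|\ge\gamma^2-2\kappa\ge\gamma^2/2$. From each remaining list take the vector $v_i$ maximizing $v_i^Tv_0$. The numbers $v_i^T\nu$ have the sign of $v_0^T\nu$, and their moduli are at least $\gamma-4\kappa/\gamma^2\ge\gamma/2$. The component of $k^{-1}\sum_{i=1}^kv_i$ orthogonal to $\nu$ has squared norm at most $1/k+\kappa\le\gamma^2/400$. Hence the normalized mean $v$ is within $1/10$ of $\nu$ or of $-\nu$.

*Producing estimates.* Build a tree whose root is the initial estimate with label $a=R$. At a node $(b,a)$ compute $v$ as above and create the children

$$(b+jav/8,\ a/2),\qquad j=-8,\dots,8.$$

Use new batches at each level, and stop as soon as $a\le\Lambda^{-9}$. The depth is $O(L)$, so the tree has polynomial size.

We follow one path on which $A\le\min(a,R')$, until $A\le r$. If $A\le a/2$, take $j=0$. Otherwise some child has error at most $a/16+A/10\le a/6<A$. Each node of the path depends only on earlier batches, so the preceding step applies to it. Thus the tree contains an estimate with error at most $r'=\min(r,R')$.

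*Selecting an estimate.* Build two independent trees and take the closest pair $b,b'$ of nodes, one from each tree. By equivariance and (2.8),

$$(1-\kappa)\big(\|b-\beta\|^2+\|b'-\beta\|^2\big)\le\|b-b'\|^2\le4r'^2.$$

So $\|b-\beta\|\le3r'$. Finally, average $k'=\lceil18L^6\rceil$ independent copies of $b$. By (2.8), the squared error of the average is at most $9r'^2(1/k'+\kappa)\le L^{-6}r'^2$. A union bound gives the stated probability. ∎

*Proof of Theorem 1.* Apply Lemma 5 to the finder of Lemma 4, starting from a pilot. The resulting estimate has error at most $L^{-3}\min(r_1,R)$, which is at most $R_1$. Use it as the initial estimator in a second application of Lemma 5, now with the finder of Lemma 3. We obtain $\hat\beta$ with

$$P(\|\hat\beta-\beta\|\le r_0)\ge1-L^{O(1)}\Lambda^{-10}\ge1-1/n.\tag{2.9}$$

On this event $D(\|\hat\beta-\beta\|)\ge c_0\theta$ by (2.6). We have used $L^{O(1)}$ pilots and batches, each of size $O(nL)$, and polynomially many operations. ∎

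## 3. THE NUMBER OF OBSERVATIONS NEEDED

**THEOREM 2.** *Let $f\ne g$ satisfy (1.2), let $p\ge1$, and put*

$$n^*(f,g,p)=\inf_{r>0}\Big\{\frac p{\psi(r)}+\frac1{D(r)}\Big\}.$$

*There is an absolute constant $C$ such that:*

(i) *if some test separates $f$ from $g$ with $n$ observations in each half, then $nL^C\ge n^*$;*

(ii) *if $n\ge n^*L^C$, then such a test exists. Using $f$ and $g$, it estimates $\beta$ from one part of the sample and compares the residuals of the two halves in the other part.*

The first term in $n^*$ is the price of estimating $\beta$ with error $r$. The second is the price of comparing the residuals of such an estimate. We keep the notation $R=\Lambda^{40}$ and begin with the comparison.

**LEMMA 6.** *Let $\Lambda$ be large, and let $b$ be independent of $n'\le\Lambda^3$ further observations in each half. There is a test based on their residuals at $b$ whose level is at most $0.1$ for every $b$. Its power is at least $0.8$ whenever $\|b-\beta\|\le R$ and $n'D(\|b-\beta\|)\ge CL$. It requires polynomially many operations and evaluations of densities $f_\rho,g_\rho$.*

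*Proof.* Pair the residuals of the two halves as $(u_i,u_i')$. For each multiple $\rho\in[0,R]$ of $\Lambda^{-6}$ put

$$w_\rho=\frac{g_\rho-f_\rho}{g_\rho+f_\rho},\qquad\zeta_i=w_\rho(u_i')-w_\rho(u_i),$$

with $0/0=0$. Reject if $\sum\zeta_i>(100L\sum\zeta_i^2)^{1/2}$ for some $\rho$.

Under the hypothesis the $\zeta_i$ are independent and symmetric. Conditionally on their moduli, Hoeffding's inequality bounds the rejection probability for one $\rho$ by $\Lambda^{-50}$. There are at most $2\Lambda^{46}$ values of $\rho$.

Under the alternative take the largest grid point $\rho\le\|b-\beta\|$. By (1.3), at a cost of $\Lambda^{-2}$ in total variation we may assume that the residuals have densities $f_\rho$ and $g_\rho$. Then

$$E\zeta_i=\tau:=\int\frac{(g_\rho-f_\rho)^2}{g_\rho+f_\rho}\ge2D(\rho),\qquad E\zeta_i^2\le2\tau.$$

With probability at least $0.9$ we have $\sum\zeta_i\ge n'\tau/2$ and $\sum\zeta_i^2\le40n'\tau$. The test then rejects. ∎

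**Remark 2.** Lemma 6 is the converse of Theorem 1: an estimator with the property stated there yields a separating test with $nL^{O(1)}$ observations. Suppose that $V$ is polynomial in $n$, that $p\ge L^C$, and that $f_\rho,g_\rho$ can be evaluated in polynomial time. Then, up to logarithmic factors in the sample size, a polynomial-time test exists if and only if a polynomial-time estimator makes the squared distance of the residual densities at least of order $1/n$. ∎

*Proof of Theorem 2.* (ii) Here $\Lambda$ is large and $n\ge3p$. Choose $r$ with $p/\psi(r)+1/D(r)\le2n^*$. Divide each half into three parts of size $n'=\lfloor n/3\rfloor$, and compute a pilot from the first part. If $r\ge R/2$, keep the pilot. The argument for (2.1) also gives the bound $R/2$ for its error.

Otherwise take a $\Lambda^{-6}$-net, with $\Lambda^{O(p)}$ points, of the ball of radius $R$ around the pilot. Maximize over this net the likelihood of the second part under the alternative.

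Let the alternative hold, and let $b^*$ be the point of the net closest to $\beta$. By (1.2), at a negligible cost in total variation we may assume that the second part was generated with coefficients $b^*$. The Hellinger affinity bounds the probability that a point $b$ has at least the likelihood of $b^*$ by $\exp\{-n'\psi(\|b-b^*\|)\}$. Since $n'\psi(r)\ge CpL$, a union bound shows that the estimate has error at most $r+\Lambda^{-6}$ with probability at least $0.95$.

By (1.3), the squared distance of the residual densities is then at least $D(r)/4$. Apply Lemma 6 to the third part.

(i) Suppose first that $p$ is below the power of $L$ required in Theorem 1. Choose $r$ with $\psi(r)=D(0)/16$. By convexity, $d^2(f,f_r)\le\psi_f(r)$, and similarly for $g$. The triangle inequality gives $D(r)\ge D(0)/4$. By (1.4), $n^*\le360pn$, which suffices.

In the other case (2.9) provides an estimator with error at most $r_0$, based on $N=nL^{O(1)}\le\Lambda^3$ observations in each half. We show that

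$$N\psi(r_0)\ge cp/L.\tag{3.1}$$

Together with $D(r_0)=c_0\theta$, this proves (i).

Let $\beta$ be uniform on the sphere of radius $\rho=2r_0$. By Assertion 1(a), every ball of radius $r_0$ has probability at most $e^{-3p/8}$. As a reference law take responses independent of the carriers, with densities $f_\rho$ and $g_\rho$ in the two halves. Let $\ell_i$ be the likelihood ratio of the $i$-th observation with respect to this law. In the first half it equals $f(e_i)/f_\rho(Y_i)$. A change of measure gives

$$P(\|\hat\beta-\beta\|\le r_0)\le P\Big(\prod\ell_i>e^{p/4}\Big)+e^{-p/8}.\tag{3.2}$$

Since $Y_i$ has density $f_\rho$, for every $z>0$

$$P(\ell_i>\lambda)\le2zV/\lambda+P(|Y_i|>z).$$

The same bound holds in the second half. By (1.2) and (2.6), there is a polynomial $\lambda\ge\Lambda$ such that all $\ell_i\le\lambda$ with probability at least $0.98$.

Put $s=1/\log\lambda$. For all $\ell\ge0$,

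$$\ell\min(\ell,\lambda)^s\le1+(1+s)(\ell-1)+C(\sqrt\ell-1)^2.$$

For $\ell\le4$ this follows from $\ell^s\le1+s(\ell-1)$. For $\ell>4$ the left-hand side is at most $e\ell$.

Integrate this inequality with respect to the reference law. By convexity, in the first half the integral of $(\sqrt{\ell_i}-1)^2$ is at most $2\psi_f(\sqrt2\rho)\le16\psi_f(r_0)$. The second half is analogous. Hence $E\min(\ell_i,\lambda)^s\le1+C\psi(r_0)$. Given $\beta$, the observations are independent, so

$$P\Big(\prod\ell_i>e^{p/4}\Big)\le0.02+\exp\{CN\psi(r_0)-sp/4\}.$$

If (3.1) failed with a small $c$, the right-hand side of (3.2) would be below $1/2$, because $p/L$ is large. This contradicts (2.9). ∎

**Remark 3.** The lower bound also covers a geometric division of the factor space. Suppose that under the alternative the error density is $g$ when the first carrier is positive, and $f$ otherwise. For $p\ge2$, a test for this problem with $2n$ observations yields a test for ours with $p-1$ carriers and $2n$ observations in each half. Draw the first carrier anew, give it coefficient zero, and let its sign decide from which half the rest of the observation is taken. Hence $2n\log^C(2nV)\ge n^*(f,g,p-1)$. ∎

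## 4. EXAMPLES

**Example 1.** Let $f$ be uniform on $[0,1]$ and $g$ uniform on $[0,1+\tau]$, where $\tau\le p^{-1/2}$. Then $\psi(r)\asymp\min(r,1)$, $D(0)\asymp\tau$, and $D(r)\asymp\tau^2/r$ for $\tau\le r\le1$. The upper bound for $D(r)$ follows from the Fisher information, of order $1/r$, for the endpoint of the blurred density. The lower bound follows by comparing the probabilities of $(1,\infty)$. The best choice is $r\asymp\tau\sqrt p$, and

$$n^*\asymp\sqrt p/\tau.$$

If the errors were observed, $1/\tau$ observations would suffice. Least squares has error of order $\sqrt{p/n}$, and its residuals reach $nD\gtrsim1$ only for $n\gtrsim p^{1/3}\tau^{-4/3}$. So when $\tau$ is polynomially smaller than $p^{-1/2}$ and $p\ge L^C$, every nearly optimal test can be converted into an estimator polynomially more precise than least squares.

**Example 2.** Let $f$ be the standard normal density and $g(u)=f(u)(1+a\sin tu)$, where $0<a\le1/2$ and $t\ge1$. For $r\le1$ we have $\psi(r)\asymp r^2+a^2\min(1,t^2r^2)$. Moreover,

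$$\frac{g_r(u)}{f_r(u)}=1+a\exp\Big\{-\frac{t^2r^2}{2(1+r^2)}\Big\}\sin\frac{tu}{1+r^2}.$$

Up to logarithmic factors, $r=1/t$ is optimal and $n^*$ equals

$$a^{-2}+p\min(t^2,a^{-2}).$$

For $a\le1/t$, least squares already has the required precision at this sample size. For much larger $a$, the estimator has to exploit the oscillation which is being tested.

## 5. CONCLUSIONS

For normal carriers and a division fixed in advance, comparing the residuals of a suitable estimate is as powerful as any other way of comparing the two error densities, up to logarithmic factors. Under (1.2) this holds for each pair of densities separately. When $p\ge L^C$, it also holds within the class of polynomial-time procedures, in the sense of Remark 2. A better diagnostic therefore necessarily brings a better estimator with it.

For this kind of division the function $D$ is non-increasing. A small distance between residual densities may thus reflect an imprecise estimate rather than an adequate model.

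The results have limits. The algorithm of Theorem 1 is a reduction with large exponents, not a practical method. The tests in Theorem 2(ii) and Lemma 6 use the two densities, and the additional cost of not knowing them is not determined here. For geometric divisions we have proved only the lower bound. Normality of the carriers is used throughout, and the deterministic designs of [22] remain open.
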